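\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Yule's nonsense correlation for correlated Ornstein-Uhlenbeck
paths: A local limit theorem on the whole range}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the empirical correlation on $[0,T]$ of two Ornstein-Uhlenbeck
paths with drift $\theta$ and correlation $r$. We find its density up to a
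relative error $O(1/(\theta T))$, with an absolute constant, at every point of
$(-1,1)$ and for every $|r|<1$. This corrects and sharpens the quantitative
central limit theorem of Douissi, Ernst and Viens, and extends it to moderate
and large deviations of every size. We also give a closed-form law within
$O((\theta T)^{-2})$ of the true one in total variation. As an application, the
Type-II error of the correlation test of independence is exponentially small,
and we obtain an exact equivalent for it.
\end{abstract}

\section{Introduction and Setup}

This paper has two aims. One is to describe, for a long horizon $T$, the law of
the empirical correlation $\rho(T)$ of two Ornstein-Uhlenbeck (OU) paths so
precisely that every event, however unlikely, receives the right probability up
to a factor $1+O(1/T)$. The other is to deduce the true power of the
independence test built on $\rho(T)$. The second aim needs the first: under a
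fixed alternative, accepting independence is a large deviation, and a
Berry-Esseen bound is too coarse to measure it.

For two continuous paths $X_1,X_2$, the statistic is
\[
\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},\qquad
Y_{ij}(T):=\int_0^T(X_i(t)-\bar X_i)(X_j(t)-\bar X_j)\,dt,
\]
where $\bar X_i$ is the average of $X_i$ over $[0,T]$. Yule \cite{Yule} noticed
that it stays widely dispersed for independent random walks. Ernst, Shepp and
Wyner \cite{ESW} computed its variance for Wiener paths. Ernst, Rogers and Zhou
\cite{ERZ} computed higher moments, and showed that for OU paths the dispersion
gives way to a central limit theorem.

Rates in that theorem came next. For independent OU paths, \cite{DVE} bounds
the Kolmogorov distance by $CT^{-1/2}\log T$, and \cite{EH} proves bounds of
Berry-Esseen type for AR(1) series. Moderate deviations are studied in
\cite{ZJW}. For the scope of that paper we rely on the account in \cite{DEV},
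according to which it leaves the correlated continuous-time case open. Our
starting point is the main theorem of Douissi, Ernst and Viens
\cite[Theorem 8]{DEV}. For paths with drift $\theta$ and correlation $r$, it
asserts that $\sqrt T(\rho(T)-r)$ is within $C(\theta,r)/\sqrt T$ of
$\mathcal N(0,(1+r^2)/\theta)$ in Wasserstein distance.

That variance needs correcting when $r\neq0$, as the case $r=1$, where
$\rho(T)\equiv1$, already shows. Section 3.3 of \cite{DEV} replaces
$r\sqrt{Y_{11}Y_{22}}$ by $rT/(2\theta)$, but the difference fluctuates on the
same scale as $Y_{12}$. The right variance is $(1-r^2)^2/\theta$. This is what
Bartlett's formula \cite{Bartlett} predicts, and we claim no novelty for it.

Our main result, Theorem \ref{main}, controls the density $f$ of $\rho(T)$ in
relative terms. Put
\begin{equation}\label{defu}
\tau:=\theta T,\qquad u=u(x,r):=\frac{1-rx}{\sqrt{(1-r^2)(1-x^2)}}\ \ge 1 .
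\end{equation}
Then, uniformly over all $x,r\in(-1,1)$,
\[
f(x)=\sqrt{\frac{\tau}{\pi(1+u)}}\;\frac{(1-r^2)^{1/4}}{(1-x^2)^{5/4}}\;
\Psi\Big(\frac u\tau\Big)\,e^{-\kappa(u-1)}\,\Big(1+O\Big(\frac1\tau\Big)\Big).
\]
Here $\kappa=\tau+2\pi^2/\tau+O(\tau^{-2})$ is given by an explicit equation,
and $\Psi$ is one fixed function with $\Psi(0)=1$. The formula yields the
corrected theorem of \cite{DEV}, uniformly in $(\theta,r)$ and with its exact
constant, in the Wasserstein, Kolmogorov and total variation distances. It also
yields the exact zone of normal tails, and sharp large deviations with rate
function $\theta(u-1)$. Theorem \ref{TV} adds that the rate $T^{-1/2}$ becomes
$T^{-2}$ once the normal law is replaced by an explicit Bessel-type law.

The work closest to ours in method is the preprint of Pillai \cite{Pillai}.
Using rotation invariance, which also appears in \cite{ERZ}, and an Abel
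inversion, it reduces the law of the correlation of two Gaussian paths with a
common covariance to that of a ratio of independent quadratic forms. It
interprets $r\ne0$ as a translation of the hyperbolic plane, and for Wiener
paths it finds the behavior of the density at $\pm1$ with the help of Cauchy
estimates. Our Lemma \ref{reduction} is that reduction in other coordinates.
Our contribution is its asymptotic evaluation for OU paths, jointly in the
horizon, the argument and the correlation. The difficulty is that one of the
two quadratic forms can be arbitrarily far in its upper tail while the other is
arbitrarily far in its lower tail.

Relative-error approximations are classical in neighboring settings. See
\cite{Hotelling,TZ} for i.i.d.\ Gaussian pairs, whose rate function is $\log u$.
See \cite{McGregor} for a saddlepoint approximation, in the manner of Daniels
\cite{Daniels}, for two independent AR(1) series, and \cite{BR} for sharp large
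deviations for a single OU path. We know of no earlier result of this kind for
$\rho(T)$ that covers correlated OU paths or the whole range of $x$.

From now on,
\[
dX_i(t)=-\theta X_i(t)\,dt+dW_i(t),\qquad X_i(0)=0,\qquad i=1,2,
\]
where $\theta>0$ and $(W_1,W_2)$ is a planar Brownian motion with unit variances
and correlation $r=\tanh\zeta\in(-1,1)$. The hypotheses to be tested are
\begin{center}
$H_0:\ r=0$\qquad versus\qquad $H_a:\ r\neq0$.
\end{center}
We write $\eps:=1/\tau$ and assume $\tau\ge\tau_0$, a large absolute constant.
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ are
absolute. We write $N$ for a standard normal variable, $\phi$ for its density
and $\bar\Phi$ for its upper tail.

Section \ref{exact} collects exact formulas. Section \ref{fluct} proves the
limit theorems, and Section \ref{tests} applies them to testing. Section
\ref{future} discusses extensions and the stochastic heat equation. Two
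computations are deferred to the Appendix.

\section{Elements of the exact distribution theory}\label{exact}

\begin{itemize}
\item \textbf{Scaling.} The paths $T^{-1/2}X_i(Tt)$, $0\le t\le1$, are OU paths
with drift $\tau$. We work with them, so that the matrix
$Y:=T^{-2}(Y_{ij}(T))$ has a law depending only on $(\tau,r)$. Let
$\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of the covariance of one
rescaled path minus its average. The Karhunen-Lo\`eve expansion gives
$Y=\sum_k\lambda_k\xi_k\xi_k^\top$, with i.i.d.\ centered Gaussian vectors
$\xi_k$ having unit variances and correlation $r$.

\item \textbf{Hyperbolic coordinates.} The positive definite matrices of
determinant one are
\[
P(v,z)=\begin{pmatrix}e^v\cosh z&\sinh z\\ \sinh z&e^{-v}\cosh z\end{pmatrix},
\qquad (v,z)\in\R^2 .
\]
We have $Y/\sqrt{\det Y}=P(V,Z)$, where $V=\frac12\log(Y_{11}/Y_{22})$ and
$\tanh Z=\rho(T)$. If $x=\tanh z$, then \eqref{defu} reads $u=\cosh(z-\zeta)$.

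\item \textbf{Hyperbolic area.} The measure $\cosh z\,dv\,dz$ is invariant
under $P\mapsto QPQ^\top$ when $\det Q=1$. With
$(a,b)=(\sinh v\cosh z,\sinh z)$ and
$\chi=\frac12\tr P=\cosh v\cosh z=\sqrt{1+a^2+b^2}$, it equals $da\,db/\chi$.
Polar coordinates therefore give
\begin{equation}\label{area}
\iint_{\R^2}g(\cosh v\cosh z)\cosh z\,dv\,dz=2\pi\int_1^\infty g(\chi)\,d\chi .
\end{equation}
\end{itemize}

The next lemma is equivalent to the reduction in
\cite[Theorems 1, 2 and 9]{Pillai}. We prove it in the form we need.

\begin{lemma}\label{reduction}
Suppose that under $H_0$ the variable $V$ has density $G(\cosh v)$, where
$G\in C^1[1,\infty)$ and $G,G'$ decay exponentially. Put $G_1(c):=cG(c)$ and
\[
F(u):=-\frac1{2\pi}\int_\R G_1'(u\cosh s)\,ds .
\]
Then, for every $r=\tanh\zeta$, the pair $(V,Z)$ has density
\begin{equation}\label{joint}
F\big(\cosh(z-\zeta)+\cosh z\cosh\zeta\,(\cosh v-1)\big)\cosh z .
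\end{equation}
\end{lemma}

\begin{proof}
First let $r=0$. By \eqref{area}, the $v$-marginal of the finite signed measure
$F(\chi)\cosh z\,dv\,dz$ is, with $c=\cosh v$,
\[
-\frac1{2\pi}\iint G_1'(c\cosh s\cosh z)\cosh z\,ds\,dz
=-\int_1^\infty G_1'(c\chi)\,d\chi=G(c).
\]
Carry this measure and the law of $(V,Z)$ to the unit disc by the bijection
$(v,z)\mapsto(a,b)/\chi$, whose first coordinate is $\tanh v$. Conjugating $Y$
by a rotation preserves its law and rotates $(a,b)$ by twice the angle. So both
image measures are rotation invariant, and they have the same first marginal.
Their Fourier transforms are radial and agree on an axis, hence the measures
coincide.

For general $r$, the matrix $P(V,Z)$ is distributed as $QP^0Q$, where
$Q=P(0,\zeta)^{1/2}$ and $P^0$ has the null law. By invariance of the area, its
density is $F(\frac12\tr(P(0,\zeta)^{-1}P(v,z)))\cosh z$, which is \eqref{joint}.
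\end{proof}

The eigenvalues $\lambda_k$ are encoded in the even entire function
\begin{equation}\label{Delta}
\Delta_\eps(w):=\frac{w\sinh w-2\cosh w+2}{w^4}
+\eps\,\frac{w\cosh w-\sinh w}{w^3}
+\eps^2\,\frac{2\cosh w-2}{w^2}+\eps^3\,\frac{\sinh w}{w}.
\end{equation}

\begin{lemma}\label{det}
We have $\prod_k(1+(w^2-\tau^2)\lambda_k)=\tau^3e^{-\tau}\Delta_\eps(w)$. The
zeros of $\Delta_\eps$ and of $\Delta_0$ are nonzero and purely imaginary. Those
nearest the origin, $\pm i\omega_\eps$, are simple, with $\omega_0=2\pi$ and
$\omega_\eps=2\pi+O(\eps)$.
\end{lemma}

The proof is in the Appendix. We can now define the two non-elementary
ingredients of our formula. The first is
\begin{equation}\label{kappa}
\kappa:=\sqrt{\tau^2+\omega_\eps^2}=\lambda_1^{-1/2}
=\tau+\frac{2\pi^2}{\tau}+O(\tau^{-2}).
\end{equation}
For the second, Hadamard's theorem gives
$12\Delta_0(w)=\prod_k(1+w^2/\nu_k^2)$ with $\nu_k>0$. Let $p_*$ be the density
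of $\sum_kN_k^2/\nu_k^2$, with $N_k$ i.i.d.\ standard normal, so that
\[
\int_0^\infty e^{-w^2y/2}p_*(y)\,dy=\frac{w^2}{\sqrt{12(w\sinh w-2\cosh w+2)}}.
\]
This law is known from tests of parameter constancy around a linear trend
\cite{NT}. The density $p_*$ is positive on $(0,\infty)$, being the convolution
of a scaled $\chi^2_1$ density with a law that charges every interval $(0,y)$.
We set $\Psi(0):=1$ and
\begin{equation}\label{Psi}
\Psi(y):=\frac{8\sqrt{6\pi}\,y^3}{\sqrt{1+2y}}\,
\exp\Big(\frac1{8y}+2\pi^2y\Big)\,p_*(y),\qquad y>0 .
\end{equation}

\section{Fluctuations of $\rho(T)$ under $H_0$ and $H_a$: local limit theorem
and rates of convergence}\label{fluct}

We estimate in turn the density of $Y_{11}$, the function $F$ of Lemma
\ref{reduction}, and the density of $\rho(T)$. The first two estimates are
proved in complex domains, so that Cauchy's inequalities control the
derivatives we need.

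\subsection{The density of the denominator terms}

Let $\Sigma:=\{\sigma:|\arg\sigma|\le5\pi/12\}\cup\{0\}$. For $\eps=1/\tau$ and
for $\eps=0$, define
\[
R_\eps(\sigma):=\sigma^{-2}\Delta_\eps\big(\sqrt{\sigma^2-\omega_\eps^2}\big),
\qquad B_\eps(\sigma):=e^{\sigma/2}R_\eps(\sigma)^{-1/2}.
\]
By Lemma \ref{det}, $R_\eps$ is entire, is positive on $[0,\infty)$, and has
only imaginary zeros. We take the branch of $B_\eps$ that is positive on
$[0,\infty)$. The shift by $\omega_\eps^2$ moves the singularity due to
$\lambda_1$ to the origin, which will let one contour serve for both tails of
$Y_{11}$. Put also
\[
\mu(\sigma):=(1+\eps\sigma)^{-1/2}(1+\eps^2\sigma)^{-1/2}.
\]

\begin{lemma}\label{sector}
Uniformly on $\Sigma$, we have
$B_\eps(\sigma)=B_0(\sigma)\mu(\sigma)(1+O(\eps))$ and
$B_0(\sigma)=\sqrt2\,\sigma^{5/2}+O((1+|\sigma|)^{3/2})$.
\end{lemma}

This too is proved in the Appendix. Let $\Gamma$ be the path made of two rays,
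from $\infty e^{-i\pi/3}$ to $0$ and from $0$ to $\infty e^{i\pi/3}$. Let
$\gamma(d\eta):=e^{\eta^2/2}d\eta/(i\sqrt{2\pi})$ on $\Gamma$. Since
$|e^{\eta^2/2}|=e^{-|\eta|^2/4}$ there, $|\gamma|$ has all moments. Moving
$\Gamma$ to the imaginary axis shows that $\int d\gamma=1$ and
$\int\eta\,d\gamma=0$. For $|\arg w|<\pi/6$, both $w$ and $\sqrt{2w}\,\eta$ lie
in the convex cone $\Sigma$, and we define the holomorphic function
\[
H_\eps(w):=\int_\Gamma B_\eps\big(w+\sqrt{2w}\,\eta\big)\,\gamma(d\eta).
\]

\begin{proposition}\label{energy}
The density of $Y_{11}$ is
\begin{equation}\label{p}
p(y)=\frac{\tau^{-3/2}e^{\tau/2}}{\sqrt{2\pi y}}
\exp\Big(-\frac{\kappa^2y}2-\frac1{8y}\Big)H_\eps\Big(\frac1{2y}\Big),\qquad y>0.
\end{equation}
Uniformly for $|\arg w|<\pi/6$,
\begin{align}
H_0(w)&=\sqrt2\,w^{5/2}+O\big((1+|w|)^{3/2}\big),\label{H0}\\
H_\eps(w)&=\mu(w)\big[H_0(w)+O\big(\eps(1+|w|)^{5/2}\big)\big].\label{Heps}
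\end{align}
Moreover, $\Psi$ is continuous at $0$, and for real $y,w>0$,
\begin{gather}
\Psi(y)\asymp(1+y)^2,\qquad |(\log\Psi)'(y)|\le C/(1+y),\label{Psibounds}\\
H_\eps(w)=\sqrt2\,w^{5/2}\sqrt{1+1/w}\;\Psi\Big(\frac1{2w}\Big)\mu(w)\,(1+O(\eps)).
\label{Hreal}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: inversion.} By Lemma \ref{det}, for $|\arg\sigma|<\pi/4$,
\[
\E\,e^{-(\sigma^2-\kappa^2)Y_{11}/2}
=\tau^{-3/2}e^{\tau/2}\,\sigma^{-1}e^{-\sigma/2}B_\eps(\sigma).
\]
By Lemma \ref{sector}, this is integrable along vertical lines in the variable
$\sigma^2/2$. Laplace inversion gives
\[
e^{\kappa^2y/2}p(y)=\frac{\tau^{-3/2}e^{\tau/2}}{2\pi i}
\int e^{\sigma^2y/2-\sigma/2}B_\eps(\sigma)\,d\sigma,
\]
along the right branch of the hyperbola $\re\sigma^2=1$. Put $w=1/(2y)$ and
move the contour to $w+\sqrt{2w}\,\Gamma$. On the large connecting arcs
$\re\sigma^2\le1$, and $e^{-\sigma/2}B_\eps(\sigma)$ decays exponentially, so
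this is allowed. On the new contour the exponent equals $\eta^2/2-1/(8y)$, and
$d\sigma=y^{-1/2}d\eta$. This proves \eqref{p}.

The same computation with $\eps=0$ gives
$e^{2\pi^2y}p_*(y)=(24\pi y)^{-1/2}e^{-1/(8y)}H_0(1/(2y))$, that is,
\begin{equation}\label{PsiH}
\Psi(y)=4y^{5/2}(1+2y)^{-1/2}H_0\big(1/(2y)\big).
\end{equation}

\emph{Step 2: estimates in the sector.} Write $\sigma=w+\sqrt{2w}\,\eta$, and
let $\Pi$ denote any quantity of the form $C(1+|\eta|)^C$. The angle between
$w$ and $\sigma-w$ is acute. So every point of the segment $[w,\sigma]$ has
modulus between $|w|$ and $(1+|w|)(1+|\eta|)$. Lemma \ref{sector} gives
$|B_0(\sigma)|\le(1+|w|)^{5/2}\Pi$, and with Taylor's formula it gives
\begin{equation}\label{B0}
|B_0(\sigma)-\sqrt2\,w^{5/2}-5w^2\eta|\le|w|^{3/2}\Pi\qquad(|w|\ge1).
\end{equation}
Integrating these bounds against $\gamma$ proves \eqref{H0}.

In the right half-plane $|\mu(\cdot)|\asymp\mu(|\cdot|)$, and $\mu$ decreases
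on $[0,\infty)$. Hence $|\mu^{(j)}|\le C|\mu(w)|(\tau+|w|)^{-j}$ on
$[w,\sigma]$ for $j=0,1,2$. Since $|w|/(\tau+|w|)^2\le\eps$, we get
\begin{equation}\label{mu}
|\mu(\sigma)-\mu(w)|\le\eps|\mu(w)||w|^{1/2}\Pi,\qquad
|\mu(\sigma)-\mu(w)-\mu'(w)\sqrt{2w}\,\eta|\le\eps|\mu(w)|\Pi .
\end{equation}
By Lemma \ref{sector}, \eqref{Heps} reduces to the bound
\[
\int_\Gamma B_0(\sigma)\,(\mu(\sigma)-\mu(w))\,\gamma(d\eta)
=O\big(\eps|\mu(w)|(1+|w|)^{5/2}\big).
\]
For $|w|\le1$ this follows from the first part of \eqref{mu}. For $|w|\ge1$,
\eqref{B0} and the first part of \eqref{mu} let us replace $B_0(\sigma)$ by
$\sqrt2\,w^{5/2}$ within the permitted error. The second part of \eqref{mu} and
$\int\eta\,d\gamma=0$ then give the bound.

\emph{Step 3: the real axis.} By \eqref{PsiH} and \eqref{H0}, $\Psi$ extends
holomorphically to $|\arg y|<\pi/6$, where $\Psi(y)=1+O(|y|+|y|^2)$. For $y>0$,
Cauchy's inequality on the disc of radius $y/4$ about $y$ gives
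$\Psi'(y)=O(1+y)$. Also $\Psi$ is positive, and
$\Psi(y)/y^2\to2\sqrt2B_0(0)>0$ as $y\to\infty$ by dominated convergence. This
proves \eqref{Psibounds}. It follows that $H_0(w)\asymp(1+w)^{5/2}$ for $w>0$,
so \eqref{Heps} and \eqref{PsiH} give \eqref{Hreal}.
\end{proof}

\subsection{The radial density}

Put
\[
M(u):=\sqrt{\frac2{1+u}}\;\Psi\Big(\frac u\tau\Big),\qquad u\ge0 .
\]
By \eqref{Psibounds}, $|(\log M)'(u)|\le C/(1+u)$, and
$M(\chi u)\le C\chi^2M(u)$ for $\chi\ge1$.

\begin{proposition}\label{radial}
Lemma \ref{reduction} applies, and
$F(u)=\frac\kappa{2\pi}e^{-\kappa(u-1)}A(u)$, where
\begin{equation}\label{Areal}
A(u)=M(u)(1+O(\eps))\qquad\text{uniformly for }u\ge1 .
\end{equation}
Moreover, for an absolute $\delta>0$, the function $A$ is holomorphic on the
disc $|u-1|<\delta$, and there
\begin{equation}\label{Acomplex}
A(u)=\sqrt{2/(1+u)}+O(\eps).
\end{equation}
\end{proposition}

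\begin{proof}
\emph{Step 1: the law of $V$.} Under $H_0$, the variables $Y_{11}$ and $Y_{22}$
are independent, so $V$ has density $2\int_0^\infty p(ye^v)p(ye^{-v})\,y\,dy$.
Insert \eqref{p} and put $y=e^{-t}/(2\kappa)$. The density becomes
$G(\cosh v)$, where
\begin{equation}\label{G}
G(c)=\frac{\kappa e^\tau}{2\pi}\int_\R e^{-\kappa c\cosh t}J(c,t)\,dt,\qquad
J(\cosh v,t):=\frac{e^{-t}H_\eps(\kappa e^{t+v})H_\eps(\kappa e^{t-v})}{\kappa^2\tau^3}.
\end{equation}
The last expression is holomorphic for $|\im v|,|\im t|<\pi/12$, and it is even
in $v$. So $J$ is holomorphic in $c$ on the image of the strip under $\cosh$.
This image is the open region to the right of a branch of a hyperbola. It
contains $1$ and is stable under multiplication by reals $a\ge1$. Hence, for
some $\delta\in(0,1/4)$, it contains $\Omega_{2\delta}$, where
\[
\Omega_\delta:=\{a\xi:\ a\ge1,\ |\xi-1|\le\delta\}.
\]

\emph{Step 2: bounds on $J$.} By \eqref{H0} and \eqref{Heps},
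$|H_\eps(w)|\le Cm(|w|)$ with $m(a):=(1+a)^{5/2}\mu(a)$. We have
$|am'(a)/m(a)|\le5/2$ and, for $a\ge1$,
\[
m(\tau a)\,m(\tau/a)\asymp\tau^5a^{-1/2}(1+a/\tau)^2\asymp\tau^5M(a).
\]
Since $\kappa\asymp\tau$ and $|\cosh v|\asymp e^{|\re v|}$ on the strip, we
obtain $|J(c,t)|\le CM(|c|)e^{6|\re t|}$. Cauchy's inequalities then give
\begin{equation}\label{J}
|J|+|c\,\partial_cJ|+|\partial_t^2J|\le CM(|c|)e^{6|t|},
\qquad c\in\Omega_\delta,\ t\in\R .
\end{equation}
In particular, $G$ satisfies the hypotheses of Lemma \ref{reduction}.

\emph{Step 3: the Abel inversion.} In \eqref{G} we may replace $J$ by its even
part $\bar J$ in $t$. With $\chi=\cosh s\cosh t$, the definition of $F$ becomes
\[
A(u)=e^{\tau-\kappa}\,\frac{\kappa u}{2\pi}\iint
L(u,s,t)\,e^{-\kappa u(\chi-1)}\cosh t\,ds\,dt,\qquad
L:=\Big[\bar J\cosh s-\frac{\partial_c(c\bar J)}{\kappa u\cosh t}\Big]_{c=u\cosh s}.
\]
On $\Omega_\delta$ we have $\re u\ge|u|/2$, so this formula extends $A$
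holomorphically to the interior of $\Omega_\delta$. Note that
$\cosh s-1\le\chi-1$, $t^2\le2(\chi-1)$ and $e^{|t|}\le2\chi$. Since $\bar J$
is even in $t$, \eqref{J} yields
\[
|L(u,s,t)-J(u,0)|\le CM(|u|)\,\chi^{9}\,(\chi-1+1/\kappa).
\]
By \eqref{area}, the kernel $\frac{\kappa u}{2\pi}e^{-\kappa u(\chi-1)}\cosh t$
has integral one. By \eqref{area} again, replacing $L$ by $J(u,0)$ costs at most
\[
CM(|u|)\,\kappa|u|\int_1^\infty\chi^9(\chi-1+1/\kappa)\,
e^{-\kappa|u|(\chi-1)/2}\,d\chi\le C\eps M(|u|).
\]
As $e^{\tau-\kappa}=1+O(\eps)$, we conclude that
$A(u)=J(u,0)+O(\eps M(|u|))$ on $\Omega_\delta$.

\emph{Step 4: the value of $J(u,0)$.} Let $u=\cosh v$ with $v\ge0$, and apply
\eqref{Hreal} at $w=\kappa e^{\pm v}$. The logarithm of the main term in
\eqref{Hreal} is Lipschitz in $\log w$, and $\kappa/\tau=1+O(\eps^2)$. So we
may take $w=\tau e^{\pm v}$ instead. In the product, the factors
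$(1+1/w)^{1/2}$ cancel the factors $(1+\eps^2w)^{-1/2}$, which leaves
\[
J(u,0)=\frac{2\,\Psi(\eps e^v/2)\,\Psi(\eps e^{-v}/2)}{\sqrt{(1+e^v)(1+e^{-v})}}
\,(1+O(\eps)).
\]
Since $\log\Psi$ is Lipschitz and vanishes at $0$, the product of the two
values of $\Psi$ is $\Psi(\eps u)(1+O(\eps))$. This proves \eqref{Areal}.

For complex $u$ with $|u-1|<\delta$, the points $w=\kappa e^{\pm v}$ satisfy
$|w|\asymp\tau$. Then \eqref{H0} and \eqref{Heps} give
$H_\eps(w)=\sqrt2\,w^{5/2}(1+\eps w)^{-1/2}(1+O(\eps))$, and the same product
gives \eqref{Acomplex}.
\end{proof}

\subsection{The local limit theorem for $\rho(T)$}

\begin{theorem}\label{main}
Let $u$, $\kappa$ and $\Psi$ be given by \eqref{defu}, \eqref{kappa} and
\eqref{Psi}, and put
\[
\tilde f(x):=\sqrt{\frac{\tau}{\pi(1+u)}}\;
\frac{(1-r^2)^{1/4}}{(1-x^2)^{5/4}}\;\Psi\Big(\frac u\tau\Big)\,e^{-\kappa(u-1)} .
\]
There are absolute constants $C,\tau_0$ such that, whenever
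$\tau=\theta T\ge\tau_0$, the variable $\rho(T)$ has a density $f$ with
\begin{equation}\label{mainbound}
\frac1{C\tau}\ \le\ \sup_{|r|<1}\ \sup_{|x|<1}\
\Big|\frac{f(x)}{\tilde f(x)}-1\Big|\ \le\ \frac C\tau .
\end{equation}
In particular, uniformly in $x,r\in(-1,1)$,
\begin{equation}\label{elementary}
f(x)=\sqrt{\frac{\tau}{\pi(1+u)}}\;\frac{(1-r^2)^{1/4}}{(1-x^2)^{5/4}}\;
\exp\big(-\tau(u-1)+O(u/\tau)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $b=\cosh z\cosh\zeta\ge1$. Integrate \eqref{joint} over $v$, with the
substitution $y=b(\cosh v-1)$. The density of $Z$ is then
\[
\frac{\kappa\cosh z}{\pi\sqrt{2b}}\,e^{-\kappa(u-1)}
\int_0^\infty\frac{A(u+y)}{\sqrt{1+y/(2b)}}\,\frac{e^{-\kappa y}}{\sqrt y}\,dy .
\]
By \eqref{Areal} and the bound on $(\log M)'$, the first fraction in the
integrand is $M(u)e^{O(y)}(1+O(\eps))$, uniformly in $u$ and $b$. The integral
is therefore $M(u)\sqrt{\pi/\kappa}\,(1+O(\eps))$. Put $\ell=z-\zeta$, so that
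$u=\cosh\ell$ and $\cosh z/\cosh\zeta=\cosh\ell+r\sinh\ell$. Thus $D:=Z-\zeta$
has density
\begin{equation}\label{fD}
\sqrt{\frac\tau{2\pi}}\,\sqrt{\cosh\ell+r\sinh\ell}\;M(\cosh\ell)\,
e^{-\kappa(\cosh\ell-1)}\,(1+O(\eps)).
\end{equation}
The substitution $x=\tanh z$ gives the upper bound in \eqref{mainbound}.
Formula \eqref{elementary} follows from $\log\Psi(y)=O(y)$ and
$\kappa-\tau=O(\eps)$.

For the lower bound, let $I(r):=\int\tilde f$, which is the integral of the
main term in \eqref{fD}. The even part of
$\sqrt{\cosh\ell+r\sinh\ell}-\sqrt{\cosh\ell}$ is
$-r^2\ell^2/8+O(\ell^4e^{|\ell|})$. Rescaling $\ell$ by $\sqrt\tau$ and using
dominated convergence, we get $\tau(I(\frac12)-I(0))\to-1/32$. On the other
hand, $|I(r)-1|$ is at most $I(r)\le2$ times the supremum in \eqref{mainbound}.
That supremum is therefore at least $1/(C\tau)$.
\end{proof}

\begin{remark}
The elementary formula \eqref{elementary} is an equivalent of $f$ as long as
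$u=o(\tau)$. For fixed $r$, this means $1-|x|\gg\tau^{-2}$. Closer to $\pm1$,
the quantities $\Psi$ and $\kappa$ are needed. Indeed, if $u/\tau\to y$, the
factor $e^{O(u/\tau)}$ converges to $\Psi(y)e^{-2\pi^2y}$, which tends to $0$
as $y\to\infty$.
\end{remark}

If only absolute errors matter, a closed-form law is more accurate still. It is
a marginal of the hyperboloid distribution of \cite{BN,Jensen}. Below, $K_0$ is
the modified Bessel function of the second kind.

\begin{theorem}\label{TV}
Let $k:=\tau+\frac14$ and $b:=[(1-r^2)(1-x^2)]^{-1/2}$. Then
\[
h(x):=\frac{k}{\pi(1-x^2)^{3/2}}\;e^{k(1+rxb)}K_0(kb)
\]
is a probability density on $(-1,1)$, and $\int_{-1}^1|f-h|\le C/\tau^2$ for
all $|r|<1$.
\end{theorem}

\begin{proof}
Replace $F$ in \eqref{joint} by $F_*(u):=\frac k{2\pi}e^{-k(u-1)}$. By
\eqref{area} and the invariance of the area, the result is a probability
density. Since $\int_\R e^{-kb\cosh v}dv=2K_0(kb)$, it gives $\tanh Z$ the
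density $h$. For the same reasons,
\[
\int|f-h|\le2\pi\int_1^\infty|F-F_*|
=\int_0^\infty\big|\kappa e^{-\kappa y}A(1+y)-ke^{-ky}\big|\,dy .
\]
By \eqref{Acomplex} and Cauchy's inequalities, $A'(1)=-A(1)/4+O(\eps)$, and
$A''$ is bounded on $[1,1+\delta/2]$. Using \eqref{Areal} for $y\ge\delta/2$,
we get
\[
A(1+y)=A(1)e^{-y/4}+O(\eps y+y^2)\qquad\text{for all }y\ge0 .
\]
So the probability density $\kappa e^{-\kappa y}A(1+y)$ is within $O(\eps^2)$
in $L^1$ of a multiple of the exponential density with rate $\kappa+\frac14$.
Comparing masses shows that the multiple is $1+O(\eps^2)$. Changing the rate to
$k$ costs $O((\kappa-\tau)/\tau)=O(\eps^2)$.
\end{proof}

\subsection{Gaussian fluctuations and deviations of $\rho(T)$}

Let $S:=\sqrt{\theta T}\,(\rho(T)-r)/(1-r^2)$, with density $f_S$. Put
\[
g_1(s):=(s^2-\tfrac12)\phi(s),\qquad g_2(s):=\tfrac38s^3\phi(s).
\]
To the Wasserstein, Kolmogorov and total variation distances we attach
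$\|g\|_W=\int|g|$, $\|g\|_{Kol}=\sup|g|$ and $\|g\|_{TV}=\frac12\int|g'|$. The
next statement is the corrected and sharp form of \cite[Theorem 8]{DEV}.

\begin{corollary}\label{BE}
For $\bullet\in\{W,Kol,TV\}$, uniformly in $|r|<1$,
\[
d_\bullet(S,N)=\frac{|r|\,\|g_1\|_\bullet}{\sqrt{\tau}}+O\Big(\frac1\tau\Big).
\]
If $r=0$, then $d_\bullet(S,N)=\|g_2\|_\bullet/\tau+O(\tau^{-3/2})$.
\end{corollary}

\begin{proof}
We have $S=\sqrt\tau\sinh D/(\cosh D+r\sinh D)$, so
$|S|\le\sqrt\tau|D|e^{2|D|}$. By \eqref{fD}, the density of $D$ is at most
$C\sqrt\tau\,e^{3|\ell|-\tau\ell^2/2}$. Hence each moment of $S$ is bounded
uniformly in $(\tau,r)$. The region $|s|>\tau^{1/6}$ thus contributes
$O(\tau^{-2})$ to the integrals below.

Let $x=r+(1-r^2)t$, with $t=s/\sqrt\tau$ and $|t|\le1/4$. Then
\begin{equation}\label{taylor}
\begin{gathered}
\frac{1-x^2}{1-r^2}=(1-rt)^2-t^2,\\
u=\Big(1-\frac{t^2}{(1-rt)^2}\Big)^{-1/2}
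=1+\frac{t^2}2+rt^3+\frac38(1+4r^2)t^4+O(|t|^5).
\end{gathered}
\end{equation}
For $|s|\le\tau^{1/6}$, formula \eqref{elementary} therefore gives
\[
f_S(s)=\phi(s)\Big[1+\frac r{\sqrt\tau}\Big(\frac52s-s^3\Big)
+O\Big(\frac{1+s^6}\tau\Big)\Big].
\]
Since $g_1'=(\frac52s-s^3)\phi$, we obtain
\begin{equation}\label{edge1}
\int(1+|s|)\,\big|f_S-\phi-r\tau^{-1/2}g_1'\big|\,ds\le C/\tau .
\end{equation}

Now let $r=0$. The expansion
$K_0(y)=\sqrt{\pi/(2y)}\,e^{-y}(1-\frac1{8y}+O(y^{-2}))$ gives, for
$|s|\le\tau^{1/6}$,
\[
\frac1{\sqrt\tau}\,h\Big(\frac s{\sqrt\tau}\Big)
=\phi(s)\Big[1+\frac{9s^2-3s^4}{8\tau}+O\Big(\frac{1+s^8}{\tau^2}\Big)\Big].
\]
By Theorem \ref{TV},
\begin{equation}\label{edge2}
\int(1+|s|)\,\big|f_S-\phi-\tau^{-1}g_2'\big|\,ds\le C\tau^{-3/2}.
\end{equation}
Finally, if $g$ vanishes at $\pm\infty$, then
$\|g\|_\bullet\le\int(1+|s|)|g'|\,ds$ in all three cases. Each distance is the
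corresponding norm of the difference of the distribution functions, so
\eqref{edge1} and \eqref{edge2} prove the claims.
\end{proof}

The next result covers the entire upper tail. The lower tail follows by
changing the sign of $X_2$.

\begin{corollary}\label{tails}
Uniformly in $-1<r\le x<1$, with $a:=\sqrt{2\kappa(u-1)}$,
\begin{equation}\label{tail}
\PP(\rho(T)\ge x)=\bar\Phi(a)\,\frac{2\,\Psi(u/\tau)}{1+u}
\Big(\frac{1-r^2}{1-x^2}\Big)^{1/4}
\Big[1+O\Big(\frac1\tau+\frac1{\sqrt\tau\,(1+a)}\Big)\Big].
\end{equation}
In particular, uniformly in $|r|<1$ and $0\le s\le\sqrt\tau/4$,
\begin{equation}\label{cramer}
\log\frac{\PP(S\ge s)}{\bar\Phi(s)}=-\frac{rs^3}{\sqrt\tau}
-\frac{3(1+4r^2)s^4}{8\tau}+O\Big(\frac{1+s}{\sqrt\tau}+\frac{s^5}{\tau^{3/2}}\Big).
\end{equation}
If $x>r$ and $u$ stays in a compact subset of $(1,\infty)$, then, with a
constant depending only on that subset,
\begin{equation}\label{sld}
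\PP(\rho(T)\ge x)=\Big(\frac{1-r^2}{1-x^2}\Big)^{1/4}
\frac{e^{-\tau(u-1)}}{(1+u)\sqrt{\pi\tau(u-1)}}\,\big(1+O(1/\tau)\big).
\end{equation}
\end{corollary}

\begin{proof}
In \eqref{fD}, change the variable to $a=2\sqrt\kappa\sinh(\ell/2)$, for which
$da/d\ell=\sqrt{\kappa(1+u)/2}$. The density becomes
$\phi(a)\Lambda(a)(1+O(\eps))$, where
\[
\Lambda(a):=\frac{2\,\Psi(u/\tau)}{1+u}\sqrt{\cosh\ell+r\sinh\ell}.
\]
By \eqref{Psibounds}, $\log\Lambda$ is uniformly Lipschitz in $\ell$. Hence
$|(\log\Lambda)'(a)|\le C/\sqrt\tau$, and for $a\ge0$,
\[
\int_0^\infty\phi(a+y)\Big|\frac{\Lambda(a+y)}{\Lambda(a)}-1\Big|dy
\le\frac{C\phi(a)}{\sqrt\tau}\int_0^\infty y\,e^{Cy-ay-y^2/2}dy
\le\frac{C\phi(a)}{\sqrt\tau\,(1+a)^2}.
\]
Since $\bar\Phi(a)\asymp\phi(a)/(1+a)$, this proves \eqref{tail}.

For \eqref{cramer}, use \eqref{taylor}. It gives $\log\Lambda=O(t+\eps)$ and
$a=s\,e^{O(t+\eps)}$. The logarithm of the Mills ratio $\bar\Phi/\phi$ has
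derivative $O(1/(1+s))$ on $[0,\infty)$. So the left side of \eqref{cramer}
equals $s^2/2-\tau(u-1)+O((1+s)/\sqrt\tau)$, and \eqref{taylor} finishes the
computation. For \eqref{sld}, insert
$\bar\Phi(a)=a^{-1}\phi(a)(1+O(a^{-2}))$ in \eqref{tail}, with
$a\asymp\sqrt\tau$.
\end{proof}

Fix $r$ and let $s=o(\sqrt\tau)$. By \eqref{cramer}, $\PP(S\ge s)\sim\bar\Phi(s)$
holds exactly when $s=o(\tau^{1/6})$ if $r\ne0$, and exactly when
$s=o(\tau^{1/4})$ if $r=0$.

\section{Some statistical applications of the local asymptotics of
$\rho(T)$}\label{tests}

Fix $\alpha\in(0,1)$, let $\bar\Phi(q)=\alpha/2$, and put
$c_r:=(1-r^2)^{-1/2}$. In this section, constants and $\tau_0$ may depend on
$\alpha$ and $r$.

\subsection{Testing independence: level and power}

The correlation test of \cite{DEV} rejects $H_0$ when $\sqrt\tau\,|\rho(T)|>q$.
Its Type-II error $\beta$ is bounded there by $CT^{-1/4}$.

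\begin{proposition}\label{power}
The level of this test is $\alpha-3q^3\phi(q)/(4\tau)+O(\tau^{-3/2})$. For
fixed $0<|r|<1$,
\[
\beta=\frac{1+O(\tau^{-1/2})}{(c_r+1)\sqrt{\pi c_r(c_r-1)\tau}}\,
\exp\Big(-(c_r-1)\tau+c_r|r|q\sqrt\tau-\frac{c_rq^2}2\Big).
\]
\end{proposition}

\begin{proof}
The level is read from \eqref{edge2}. For $\beta$, we may assume $r<0$ by
symmetry. Then $\beta=\PP(\rho(T)\ge x_-)-\PP(\rho(T)\ge x_+)$, with
$x_\pm=\pm q/\sqrt\tau$. From \eqref{defu},
\[
\tau\,(u(x_\pm,r)-1)=(c_r-1)\tau\pm c_r|r|q\sqrt\tau+\frac{c_rq^2}2+O(\tau^{-1/2}).
\]
Apply \eqref{sld} to both terms. The first gives the stated expression, and the
second is smaller by a factor $O(e^{-2c_r|r|q\sqrt\tau})$.
\end{proof}

\subsection{Comparison with the test using the numerator}

The second test of \cite{DEV} rejects $H_0$ when
$|Y_{12}(T)|/\sqrt T>q/(2\theta^{3/2})$. Its Type-II error
$\beta_{\mathrm{num}}$ receives there the better bound $CT^{-1/2}\log T$. The
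true errors are in the opposite order.

\begin{proposition}
For fixed $0<|r|<1$,
\[
\beta/\beta_{\mathrm{num}}\le C\sqrt\tau\,
\exp\big(-c_r(c_r-1)|r|q\sqrt\tau\big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Assume $r>0$. The paths $(X_1\pm X_2)/\sqrt{2(1\pm r)}$ are independent copies
of $X_1$. In the scaling of Section \ref{exact}, the test therefore accepts
$H_0$ when
\[
\big|(1+r)e^{L_+}-(1-r)e^{L_-}\big|\le2q/\sqrt\tau,
\]
where $L_\pm$ are independent copies of $\log(2\tau Y_{11})$. By \eqref{p} and
\eqref{Hreal}, their density is
$\asymp\sqrt\tau\,e^{-\tau(\cosh\ell-1)/2}$ for bounded $\ell$.

Define $v$ by $\sinh(\zeta-v)=c_rq/\sqrt\tau$. Since $1\pm r=e^{\pm\zeta}/c_r$,
we have $(1+r)e^{-v}-(1-r)e^v=2q/\sqrt\tau$. For large $\tau$, the test thus
accepts whenever $-L_+$ and $L_-$ both lie in $[v,v+1/\tau]$. Hence
$\beta_{\mathrm{num}}\ge(C\tau)^{-1}e^{-\tau(\cosh v-1)}$. Now
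$\cosh v=c_r-c_r^2rq/\sqrt\tau+O(1/\tau)$, and Proposition \ref{power}
completes the proof.
\end{proof}

\section{Future directions and an application}\label{future}

\subsection{Future directions}

Our proof uses the equality of the two drifts, through the rotation invariance
in Lemma \ref{reduction}. Unequal drifts would need another argument. For other
pairs of Gaussian paths with a common covariance, the reduction remains
available, and the missing piece is an analogue of Lemma \ref{sector}. We do
not treat these cases.

\subsection{An application: the stochastic heat equation}

In the model of \cite[Section 5.2]{DEV}, the Fourier modes of two solutions of
the stochastic heat equation form independent pairs of OU paths. The $j$th pair
has drift $j^2$ and correlation $r$. Apply the correlation test to the first
$n$ pairs, and reject $H_0$ if any of them rejects. By Proposition \ref{power},
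the level tends to $1-(1-\alpha)^n$ as $T\to\infty$. For fixed $n$ and
$0<|r|<1$, the Type-II error $\beta_n$ satisfies
\[
\log\beta_n=-(c_r-1)\,T\sum_{j=1}^nj^2+c_r|r|q\sqrt T\sum_{j=1}^nj
-\frac n2\log T+O(1),
\]
with a constant depending on $(n,r,\alpha)$. The bound in \cite{DEV} is
$\beta_n=O(T^{-n/4})$.

The case of a fixed horizon and $n\to\infty$, which \cite{DEV} leaves aside, is
covered as well, because our estimates depend on $(\theta,T)$ only through
$\tau$. The test based on the $n$th pair alone has level $\alpha+O(n^{-2})$,
and its Type-II error is given by Proposition \ref{power} with $\tau=n^2T$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{det}]
Let $\mathcal K$ be the covariance operator on $L^2[0,1]$ of one rescaled path.
It is the inverse of $-d^2/dt^2+\tau^2$ with the boundary conditions $g(0)=0$
and $g'(1)+\tau g(1)=0$. In particular, $\|\mathcal K\|<\tau^{-2}$. Let
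$s=w^2-\tau^2>0$. The classical Cameron-Martin formula for the OU process
\cite[Chapter 17]{LS} states that
\[
\Big(\E\,e^{-\frac s2\int_0^1X_1^2}\Big)^{-2}=\det(I+s\mathcal K)
=e^{-\tau}\,\frac{w\cosh w+\tau\sinh w}{w}.
\]
The $\lambda_k$ are the nonzero eigenvalues of $\mathcal P\mathcal K\mathcal P$,
where $\mathcal P=I-1\otimes1$. The formula for a rank-one perturbation gives
\[
\det(I+s\mathcal P\mathcal K\mathcal P)=\det(I+s\mathcal K\mathcal P)
=\det(I+s\mathcal K)\Big(1-s\int_0^1g\Big),\qquad
g=(I+s\mathcal K)^{-1}\mathcal K1 .
\]
The function $g$ solves $-g''+w^2g=1$ with the same boundary conditions. Thus
\begin{gather*}
w^2g(t)=1-\cosh wt+\frac{w\sinh w+\tau(\cosh w-1)}{w\cosh w+\tau\sinh w}\sinh wt,\\
w^2\int_0^1g=1-\frac{w\sinh w+2\tau(\cosh w-1)}{w\,(w\cosh w+\tau\sinh w)} .
\end{gather*}
It follows that
\[
e^\tau\prod_k(1+s\lambda_k)=\frac{\tau^2(w\cosh w+\tau\sinh w)}{w^3}
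+\frac{(w^2-\tau^2)\big(w\sinh w+2\tau(\cosh w-1)\big)}{w^4}.
\]
Collecting powers of $\tau$ gives $\tau^3\Delta_\eps(w)$. The identity extends
to all $w$ by analyticity.

The zeros of $\Delta_\eps$ satisfy $w^2=\tau^2-1/\lambda_k<0$. By Hurwitz's
theorem the zeros of $\Delta_0$ are imaginary too, and $\Delta_0(0)=1/12$. We
have
\[
\Delta_0(i\omega)=2\omega^{-4}\sin(\omega/2)\,
\big(2\sin(\omega/2)-\omega\cos(\omega/2)\big),
\]
and the first positive root of $\tan y=y$ exceeds $4$. So the only zeros of
$\Delta_0$ in $|w|\le7$ are the simple zeros $\pm2\pi i$. On that disc
$\Delta_\eps-\Delta_0=O(\eps)$, and Rouch\'e's theorem gives the remaining
claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sector}]
Let $\varrho$ be a large absolute constant. First take $\sigma\in\Sigma$ with
$|\sigma|\ge\varrho$, and put $w_\eps=\sigma\sqrt{1-\omega_\eps^2/\sigma^2}$.
Then $w_\eps=\sigma+O(1/|\sigma|)$ and $w_\eps-w_0=O(\eps)$. For $w$ within
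distance $1$ of $\sigma$ we have $\re w\ge|w|/5$, so \eqref{Delta} gives
\[
\Delta_0(w)=\frac{e^w}{2w^3}\Big(1+O\Big(\frac1{|w|}\Big)\Big),\qquad
\frac{\Delta_0'(w)}{\Delta_0(w)}=O(1),\qquad
\frac{\Delta_\eps(w)}{\Delta_0(w)}=1+\eps w+\eps^3w^2+O(\eps+\eps^2|w|).
\]
The first estimate yields $B_0(\sigma)=\sqrt2\,\sigma^{5/2}(1+O(1/|\sigma|))$.
As $B_0$ is continuous on $\Sigma$, this proves the second claim of the lemma.
The second estimate yields $\Delta_0(w_\eps)/\Delta_0(w_0)=1+O(\eps)$. The
third yields
\[
\frac{\Delta_\eps(w_\eps)}{\Delta_0(w_\eps)}
=(1+\eps\sigma)(1+\eps^2\sigma)+O\big(\eps(1+\eps|\sigma|)\big).
\]
Since $\re\sigma\ge0$, we have $|1+\eps\sigma|\ge(1+\eps|\sigma|)/\sqrt2$ and
$|1+\eps^2\sigma|\ge1$. Therefore
\begin{equation}\label{ratio}
R_\eps(\sigma)=R_0(\sigma)\,\mu(\sigma)^{-2}\,(1+O(\eps)).
\end{equation}

On the circle $|\sigma|=\varrho$, Lemma \ref{det} and \eqref{Delta} give
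$R_\eps-R_0=O(\eps)$. By the maximum principle, the same holds inside. On
$\Sigma\cap\{|\sigma|\le\varrho\}$, the function $R_0$ is bounded away from $0$
and $\mu=1+O(\eps)$. So \eqref{ratio} holds on all of $\Sigma$.

Finally, $B_\eps/(B_0\mu)$ is continuous on the connected set $\Sigma$, is
positive on the real axis, and has square $1+O(\eps)$. It therefore equals
$1+O(\eps)$.
\end{proof}

\end{document}
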